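\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\bm{\Phi}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of Uniform Doppler-Angle Recovery in Sparse MIMO-FMCW Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple-input multiple-output (MIMO) frequency-modulated continuous wave (FMCW) radar can resolve a sparse scene with a few randomly placed antennas and randomly timed chirps. Rai, Singh and Chattopadhyay gave explicit numbers of chirps and antennas for uniform recovery by $l_1$-minimization. However, their derivation passes through a Gaussian limit, an independence assumption on sidelobes, Bessel and Lambert functions, and a restricted isometry theorem, and it is only approximate. In this paper, we prove their guarantee, with the same measurement counts and an absolute stability constant, from two elementary lemmas. One is a moment bound for sums of random phases, and the other is a Gram matrix estimate. No approximation is made, and the only external result is Stirling's formula. The proof covers both array architectures and chirps sampled with or without replacement. It excludes only the array with a single channel, for which the guarantee is false.
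\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, FMCW radar, MIMO radar, moment method, mutual coherence, uniform recovery.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Fine resolution in velocity and angle of arrival (AOA) ordinarily costs a radar many chirps and many antennas. Rai, Singh and Chattopadhyay \cite{rai2025} reduce both costs by combining a random sparse linear array (SLA) with a random subset of the chirps. Their main theoretical result is the uniform recovery guarantee \cite[Theorem~2]{rai2025}. It specifies how many chirps and antennas allow one realization of the radar to recover every scene with at most $K$ targets in a range bin.

The derivation in \cite{rai2025} has several stages. Sums of random phases are replaced by Gaussians, which gives Rayleigh and Bessel laws for the sidelobes. The sidelobes are treated as independent to obtain a law for the coherence. The coherence bounds the restricted isometry property (RIP) constant, and an RIP recovery theorem is invoked. Finally, the Bessel function is replaced by its asymptotic form and inverted through the Lambert function. The authors note that the outcome is meant for sufficiently large systems. In this work, we reach the same conclusion without these stages and at finite size.

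\subsection{Prior Art}
The Gaussian description of random array patterns is due to Lo \cite{lo1964}. Rossi, Haimovich and Eldar \cite{rossi2014} used it to derive antenna counts for AOA recovery, and \cite{rai2025} extends their argument to the Doppler domain. These two papers are the closest to ours. The sequel \cite{rai2026} refers to \cite{rai2025} for the coherence analysis, and we know of no other proof of the guarantee. The rigorous results for MIMO radar in \cite{strohmer2012,dorsch2017} concern random waveforms, and hence a different matrix.

A coherence below $1/(2K-1)$ gives exact recovery \cite{donoho2003,gribonval2003}, and Cai, Wang and Xu \cite{cai2010} showed that it also gives stable recovery. This threshold has been combined with sidelobe tail estimates for other radars \cite{huang2018,mishra2020}. However, the routine tail estimate does not give the counts of \cite{rai2025}. Hoeffding's inequality \cite{hoeffding1963}, applied to real and imaginary parts, leads to a constant above $8$ in the transceiver count, where \cite{rai2025} has $4.32$.

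Our tools are also known. The moment recursion below is a complex version of a step in Chatterjee's proof of \cite[Theorem~1.5(iii)]{chatterjee2007}, which uses Stein's exchangeable pairs. The coupling of samples with and without replacement is from \cite{luh2014,benhamou2016}. The coherence of a Kronecker product is computed in \cite{jokar2009}, and the cone constraint on the recovery error is standard \cite{candes2006}. We prove what we need of each.

\subsection{Our contributions}
\noindent\textbf{1) One estimate for all sidelobes:} The hypotheses of \cite{rai2025} bound the fourth moment of a normalized phase sum by $2$. We start the moment recursion from this value. The resulting bound, with Markov's inequality, serves for the chirps and for both arrays. Moments of independent factors multiply, so the law of a product is never needed.\\
\textbf{2) Recovery without RIP:} We give a direct proof of the coherence criterion of \cite{cai2010}. It tolerates a coherence more than twice as large as the RIP route of \cite{rai2025} does. This margin pays for replacing the Gaussian limit by a valid inequality.\\
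\textbf{3) A finite-size guarantee:} We obtain \cite[Theorem~2]{rai2025} with its stated constants, for every $K$, every grid size and every failure probability. We make two points of its statement precise: the array has more than one channel, and distinct chirps are obtained by sampling without replacement. Remarks~\ref{rem:single} and \ref{rem:joint} show why each point needs attention.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:recovery} treats the decoder. Section~\ref{sec:guarantees} states the guarantees, and Section~\ref{sec:summary} summarizes. The proofs are in the appendices.

Vectors and matrices are written in bold. We use $(\cdot)^{*}$ for the conjugate, $(\cdot)^{H}$ for the conjugate transpose, $\otimes$ for the Kronecker product and $j$ for the imaginary unit. The vector $\bh_S$ is the restriction of $\bh$ to the index set $S$. Logarithms are natural.

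\section{System Model}\label{sec:model}
Following \cite{rai2025}, consider $N_T$ transmitters and $N_R$ receivers. Their normalized positions $\alpha_{1:N_T}$ and $\beta_{1:N_R}$ are i.i.d. samples from $\mathcal{P}_\alpha$ and $\mathcal{P}_\beta$, respectively. In the \emph{independent case}, the two samples are independent. In the \emph{transceiver case}, $N_T=N_R$ and $\alpha_n=\beta_n$ for all $n$.

The chirp indices $\zeta_{1:P}$ are sampled, independently of the array, from a distribution $\mathcal{P}_p$ on $\{0,\ldots,P_{max}-1\}$. Let $\widetilde\zeta_1,\widetilde\zeta_2,\ldots$ be i.i.d. draws from $\mathcal{P}_p$. Sampling \emph{with replacement} keeps the first $P$ draws. Sampling \emph{without replacement} keeps the first $P$ distinct values, and presumes that $\mathcal{P}_p$ has at least $P$ atoms. We allow both, since the indices in \cite{rai2025} are distinct in the statements and simulations but i.i.d. in the proofs.

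Let $\rho_{1:G_D}$ be a uniform velocity grid and $\phi_{1:G_\theta}$ an angular grid that is uniform in $\sin\phi$. We take $G_D,G_\theta\geq2$, since a one-point grid has no sidelobes to estimate. For wavelength $\lambda$, chirp duration $T_c$ and aperture $A$, the Doppler and angular dictionaries are
\begin{align*}
[\bB]_{p,i}&=\exp\Big(j\frac{4\pi T_c}{\lambda}\rho_i\zeta_p\Big),\\
[\bC]_{(n,m),i}&=\exp\Big(j\frac{\pi A}{\lambda}(\alpha_n+\beta_m)\sin\phi_i\Big).
\end{align*}
The measurements in one range bin are
\begin{align}
\by=\bD\bz+\bw,\qquad \bD=\bB\otimes\bC,\qquad\|\bw\|_2\leq\sigma,\label{eqn:model}
\end{align}
where $\bz\in\mathbb{C}^{G_DG_\theta}$ has at most $K\geq1$ non-zero entries.

\section{Sparse target-parameter recovery}\label{sec:recovery}
The estimate $\hat\bz$ is any solution of
\begin{align}
\min\nolimits_{\mathbf{x}}\;\|\mathbf{x}\|_1\quad\text{s.t.}\quad\|\by-\bD\mathbf{x}\|_2\leq\sigma.\label{eqn:bp}
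\end{align}
Let $\bh=\hat\bz-\bz$ and let $S$ be the support of $\bz$. Since $\bz$ is feasible,
\[
\|\bz\|_1\geq\|\hat\bz\|_1\geq\|\bz\|_1-\|\bh_S\|_1+\|\bh_{S^c}\|_1 .
\]
Together with the triangle inequality, this gives
\begin{align}
\bh\in\mathcal{C}_K\quad\text{and}\quad\|\bD\bh\|_2\leq2\sigma,\label{eqn:cone}
\end{align}
where $\mathcal{C}_K$ is the set of vectors with $\|\bh\|_1\leq2\|\bh_S\|_1$ for some $S$ of size at most $K$. Hence, it suffices to bound $\bD$ from below on $\mathcal{C}_K$. Recall that the coherence of a matrix is the largest modulus of an inner product between two different normalized columns.

\begin{lemma}[cf. \cite{cai2010}]\label{lem:gram}
Let $\bF$ have unit-norm columns and coherence at most $\vartheta$, where $\tau\doteq(2K-1)\vartheta<1$. Then
\[
\|\bh\|_2\leq\frac{3}{1-\tau}\|\bF\bh\|_2\quad\text{for all }\bh\in\mathcal{C}_K .
\]
\end{lemma}
\begin{proof}
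Given in Appendix~\ref{app:gram}.
\end{proof}

\section{Recovery guarantees}\label{sec:guarantees}
For a lag of $d$ grid points, define
\[
u^D_d=\frac{4\pi T_c}{\lambda}(\rho_{d+1}-\rho_1),\quad
u^\theta_d=\frac{\pi A}{\lambda}(\sin\phi_{d+1}-\sin\phi_1).
\]
Let $\Gamma_\zeta(u)=\frac1P\sum_{p}e^{ju\zeta_p}$, and let $\Gamma_\alpha$ and $\Gamma_\beta$ be the corresponding averages over the transmitters and the receivers. On a uniform grid, the inner product of two columns depends only on their lag. The coherences of $\bB$ and $\bC$ are therefore
\begin{align}
\mu_B&=\max_{1\leq d<G_D}|\Gamma_\zeta(u^D_d)|,\label{eqn:muB}\\
\mu_C&=\max_{1\leq d<G_\theta}|\Gamma_\alpha(u^\theta_d)|\,|\Gamma_\beta(u^\theta_d)|.\label{eqn:muC}
\end{align}
Since $\bD^H\bD=\bB^H\bB\otimes\bC^H\bC$, the coherence of $\bD$ is $\max\{\mu_B,\mu_C\}$.

Let $\Psi_p$, $\Psi_\alpha$ and $\Psi_\beta$ be the characteristic functions of the three distributions. We use the two conditions of \cite{rai2025}:\\
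\textbf{C1.} $\Psi_p$ vanishes at $u^D_d$ and $2u^D_d$ for $1\leq d<G_D$.\\
\textbf{C2.} $\Psi_\alpha$ and $\Psi_\beta$ vanish at $u^\theta_d$ and $2u^\theta_d$ for $1\leq d<G_\theta$.\\
The distributions in \cite{rai2025} are also symmetric, which we do not need. From here on, $c$ denotes the constant
\[
c\doteq2.155 .
\]

\subsection{Uniform recovery}
\begin{theorem}[Coherence of the dictionaries]\label{thm:coherence}
Assume C1 and C2, and let the chirps be sampled with replacement. For every $\ell\geq4/3$,
\begin{align}
\Pb\big(\mu_B>\sqrt{c\ell/P}\big)&\leq(G_D-1)e^{-\ell},\label{eqn:tailB}\\
\Pb\big(\mu_C>c\ell/\sqrt{N_TN_R}\big)&\leq(G_\theta-1)e^{-r\ell},\label{eqn:tailC}
\end{align}
where $r=2$ in the independent case and $r=1$ in the transceiver case.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:coherence}.
\end{proof}

A suitable choice of $\ell$, followed by Lemma~\ref{lem:gram}, leads to the main result.

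\begin{theorem}[Uniform recovery guarantee]\label{thm:uniform}
Assume C1, C2 and $N_TN_R\geq2$, and let the chirps be sampled with or without replacement. Fix $\kappa>2c=4.31$ and $\epsilon_1,\epsilon_2>0$ with $\epsilon\doteq\epsilon_1+\epsilon_2<1$. Put $\gamma=\log\frac{G_\theta\sqrt\pi}{2\epsilon_2}$. Suppose that
\begin{align}
P\geq\kappa^2\Big(K-\frac12\Big)^2\log\frac{G_D}{\epsilon_1}.\label{eqn:P}
\end{align}
Suppose also that, in the independent case,
\begin{align}
N_TN_R\geq\frac{\kappa^2}{4}\Big(K-\frac12\Big)^2\Big(\gamma+\frac12\log(2\gamma)\Big)^2,\label{eqn:TR}
\end{align}
and that, in the transceiver case,
\begin{align}
N_T\geq\kappa\Big(K-\frac12\Big)\log\frac{G_\theta}{\epsilon_2}.\label{eqn:T}
\end{align}
Then, with probability at least $1-\epsilon$, simultaneously for all $K$-sparse $\bz$, all $\sigma\geq0$ and all $\|\bw\|_2\leq\sigma$, every solution of \eqref{eqn:bp} satisfies
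\begin{align}
\|\hat\bz-\bz\|_2\leq\frac{\kappa_4\sigma}{\sqrt{N_TN_R}}\leq\kappa_4\sigma,\qquad\kappa_4=\frac{18}{1-2c/\kappa}.\label{eqn:error}
\end{align}
For sampling with replacement, the denominator $\sqrt{N_TN_R}$ improves to $\sqrt{PN_TN_R}$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:uniform}.
\end{proof}

\begin{remark}[Constants]
For $\kappa=3+\sqrt{7/4}$, the coefficients in \eqref{eqn:P}--\eqref{eqn:T} are exactly the constants $\kappa_1\approx18.69$, $\kappa_2\approx4.67$ and $\kappa_3\approx4.32$ of \cite[Theorem~2]{rai2025}. The choice $\kappa=4.32$ covers their rounded values as well. In \cite{rai2025}, $\kappa_4$ is an unspecified function of the RIP constant of $\bD$, whereas here it is absolute. It is large, about $6\times10^3$, because $\kappa$ is close to $2c$. For $\kappa=5$, it is below $131$.
\end{remark}

\subsection{Practical example}
The simulations of \cite{rai2025} sample the chirps uniformly without replacement. For uniform $\mathcal{P}_p$ and velocity spacing $\lambda/(2P_{max}T_c)$, we have $u^D_d=2\pi d/P_{max}$. Condition C1 then holds, for instance, if $P_{max}$ is odd and $G_D\leq P_{max}$. Uniform sampling retains the improved noise scaling.

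\begin{proposition}\label{prop:example}
If $\mathcal{P}_p$ is uniform, the denominator in \eqref{eqn:error} improves to $\sqrt{PN_TN_R}$ also for sampling without replacement.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:example}.
\end{proof}

\subsection{Scope of the guarantee}
The following remarks explain our formulation and are not used in the proofs. Note that uniform recovery fails whenever $\bD$ has two parallel columns, since two different $1$-sparse scenes then give the same data.

\begin{remark}[Single channel]\label{rem:single}
Take $K=1$, $G_\theta=2$, $\epsilon_1=0.05$ and $\epsilon_2=0.9$. With the constants of \cite{rai2025}, the right side of \eqref{eqn:TR} is below $0.81$, so $N_T=N_R=1$ is admitted. Then $\bC$ has one row, and its columns are parallel. Thus, the hypothesis $N_TN_R\geq2$ cannot be dropped. It is automatic unless $K=1$, $G_\theta=2$ and $\epsilon_2>2/3$.
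\end{remark}

\begin{remark}[Joint law of the chirps]\label{rem:joint}
It is not enough to require distinct indices with marginal law $\mathcal{P}_p$. Take $P_{max}=3P$, $G_D=P+1$ and $u^D_d=2\pi d/P_{max}$. Let $\zeta_{1:P}$ list a uniformly chosen residue class modulo $3$ in random order. Each index is uniform, C1 holds, and \eqref{eqn:P} holds for large $P$. Yet the first and last columns of $\bB$ are always parallel. A sampling rule must therefore be specified, as in Section~\ref{sec:model}.
\end{remark}

\begin{remark}[Companion statements in \cite{rai2025}]
The intermediate bound \cite[Theorem~1]{rai2025} is not an exact inequality, even for large systems. Take $G_\theta=2$ and $N$ transceivers with $u^\theta_1\alpha_n$ uniform on $\{0,\pm2\pi/3\}$. If more than $2N/3$ of them are at $0$, then $\mu_C>1/4$. By Stirling's formula, this event has probability $2^{-N/3+o(N)}$. The bound in \cite{rai2025} tends to $e^{-N/4}$ as $P\to\infty$, which is smaller for large $N$. Theorem~\ref{thm:coherence} is a valid substitute. The non-uniform guarantee \cite[Theorem~4]{rai2025} is a separate claim, which we do not reprove. It constrains only the product $PN_TN_R$, so as stated it admits $P=1$, where all columns of $\bB$ are parallel.
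\end{remark}

\section{Summary}\label{sec:summary}
We have proved the uniform recovery guarantee of \cite{rai2025} from a moment bound, a union bound and a Gram matrix estimate. The chirp and antenna counts, first obtained by approximation, are thereby valid at finite size for every array with at least two channels. The distributions need not be symmetric, and the stability constant does not depend on the realization of the radar. Whether that constant can be made small at the same counts is not addressed here.

\appendices
\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}
The matrix $\bF^H\bF$ has unit diagonal, and its other entries have modulus at most $\vartheta$. Also, $K\vartheta\leq\tau<1$. Choose $S$ with $|S|\leq K$ and $\|\bh\|_1\leq2\|\bh_S\|_1$. Let $\bv$ vanish off $S$, with $|v_i|=1$ and $v_i^*h_i=|h_i|$ for $i\in S$. Then $\|\bF\bv\|_2^2\leq K+K^2\vartheta\leq2K$, and by the Cauchy--Schwarz inequality,
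\begin{align*}
\sqrt{2K}\,\|\bF\bh\|_2&\geq|\bv^H\bF^H\bF\bh|\\
&\geq\|\bh_S\|_1-\vartheta\sum_{i\in S}\big(\|\bh\|_1-|h_i|\big)\\
&\geq\big(1-(2K-1)\vartheta\big)\|\bh_S\|_1\geq\frac{1-\tau}{2}\|\bh\|_1 .
\end{align*}
Consequently,
\[
\|\bh\|_2^2\leq\|\bF\bh\|_2^2+\vartheta\|\bh\|_1^2
\leq\Big(1+\frac{8K\vartheta}{(1-\tau)^2}\Big)\|\bF\bh\|_2^2 ,
\]
and the bracket is at most $9/(1-\tau)^2$.

\section{Proof of Theorem~\ref{thm:coherence}}\label{app:coherence}
\subsection{Preliminaries}
\begin{lemma}\label{lem:moment}
Let $X_1,\ldots,X_n$ be i.i.d. with $|X_1|=1$ and $\E X_1=\E X_1^2=0$. Put $Z=\sum_iX_i$ and $U=|Z|/\sqrt n$. Then $\E U^2=1$. Moreover, for $\ell\geq4/3$ and $k=\lceil\ell\rceil$,
\[
\E U^{2k}\leq(c\ell)^ke^{-\ell}.
\]
\end{lemma}
\begin{proof}
Expanding $|Z|^2$ gives $\E U^2=1$. In the expansion of $\E|Z|^4$, the term $\E[X_aX_bX_{a'}^*X_{b'}^*]$ is a product of moments $\E X_1^q$ with $|q|\leq2$. It vanishes unless $(a',b')$ is a rearrangement of $(a,b)$. Hence, $\E U^4\leq2$.

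For any integer $k\geq2$, let $F(s)=s^{k-1}(s^*)^k$. Its derivative in any unit direction has modulus at most $(2k-1)|s|^{2k-2}$, which is convex in $s$. Integration along a segment gives
\[
|F(s)-F(s')|\leq(2k-1)\,|s-s'|\,\frac{|s|^{2k-2}+|s'|^{2k-2}}{2}.
\]
Let $Z'$ be $Z$ with $X_1$ replaced by an independent copy $X_1'$. Swapping $X_1$ and $X_1'$ preserves the joint law. Also, $\E[X_1'F(Z)]=0$ and $\E[|X_1-X_1'|^2\mid X_{1:n}]=2$. Therefore,
\begin{align*}
\E|Z|^{2k}&=n\,\E[X_1F(Z)]\\
&=\frac n2\,\E\big[(X_1-X_1')(F(Z)-F(Z'))\big]\\
&\leq\frac n2(2k-1)\,\E\big[|X_1-X_1'|^2|Z|^{2k-2}\big]\\
&=n(2k-1)\,\E|Z|^{2k-2}.
\end{align*}
Iterating from $\E U^4\leq2$, we obtain
\[
\E U^{2k}\leq\frac23\cdot\frac{(2k)!}{2^kk!}\leq\frac{2\sqrt2}{3}\Big(\frac{2k}{e}\Big)^k\leq\Big(\frac{2k}{e}\Big)^k .
\]
The middle step uses Stirling's formula in the form that $m!\,e^m/m^{m+1/2}$ decreases with $m$ \cite{robbins1955}.

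Now take $k=\lceil\ell\rceil$, so that $t\doteq\ell/k\in[2/3,1]$. The inequality $(2k/e)^k\leq(c\ell)^ke^{-\ell}$ is equivalent to $2e^{t-1}\leq ct$. By convexity, it suffices to check the two endpoints, where $2e^{-1/3}<1.434<2c/3$ and $2<c$.
\end{proof}

\subsection{Proof of the theorem}
Let $U$ and $V$ be independent variables as in Lemma~\ref{lem:moment}, possibly with different laws and numbers of summands. With $k=\lceil\ell\rceil$, Markov's inequality gives
\begin{align*}
\Pb(U^2>c\ell)&\leq\frac{\E U^{2k}}{(c\ell)^{k}}\leq e^{-\ell},\\
\Pb(UV>c\ell)&\leq\frac{\E U^{2k}\,\E V^{2k}}{(c\ell)^{2k}}\leq e^{-2\ell}.
\end{align*}
By C1, each term in \eqref{eqn:muB} has the form $U/\sqrt P$. By C2, each term in \eqref{eqn:muC} has the form $UV/\sqrt{N_TN_R}$ in the independent case and $U^2/\sqrt{N_TN_R}$ in the transceiver case. A union bound over the lags proves \eqref{eqn:tailB} and \eqref{eqn:tailC}.

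\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\subsection{Main argument}
First, let the chirps be sampled with replacement. Put $\tau=2c/\kappa<1$ and $\vartheta=\tau/(2K-1)$. By \eqref{eqn:cone}, it suffices to show that, with probability at least $1-\epsilon$,
\begin{align}
\|\bh\|_2\leq\frac{9}{1-\tau}\cdot\frac{\|\bD\bh\|_2}{\sqrt{PN_TN_R}}\quad\text{for all }\bh\in\mathcal{C}_K.\label{eqn:goal}
\end{align}
Define $g=G_\theta/\epsilon_2$, $\ell_D=c\log(G_D/\epsilon_1)$ and
\[
\ell_\theta=\begin{cases}\frac12\gamma+\frac14\log(2\gamma),&\text{independent case},\\[2pt] \log g,&\text{transceiver case}.\end{cases}
\]
Conditions \eqref{eqn:P}--\eqref{eqn:T} then read
\[
\sqrt{c\ell_D/P}\leq\vartheta\qquad\text{and}\qquad c\ell_\theta/\sqrt{N_TN_R}\leq\vartheta .
\]
Since $\ell_D>c\log2>4/3$, the bound \eqref{eqn:tailB} gives $\Pb(\mu_B>\vartheta)\leq\epsilon_1$.

Suppose that $\ell_\theta\geq4/3$. The opposite case arises only for $G_\theta\leq8$ and is treated in the next subsection. In the independent case, we then have $\gamma>1$, so that $2\ell_\theta=\log g+\frac12\log(\pi\gamma/2)\geq\log g$. Thus, $r\ell_\theta\geq\log g$ in both cases, and \eqref{eqn:tailC} gives $\Pb(\mu_C>\vartheta)\leq\epsilon_2$. With probability at least $1-\epsilon$, the coherence of $\bD$ is therefore at most $\vartheta$. Lemma~\ref{lem:gram}, applied to $\bD/\sqrt{PN_TN_R}$, yields \eqref{eqn:goal}.

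For sampling without replacement, build $\widetilde\bD$ from the same array and the first $P$ draws $\widetilde\zeta_{1:P}$. Each of these draws is among the retained indices $\zeta_{1:P}$, and no index is drawn more than $P$ times. Hence, $\|\widetilde\bD\bh\|_2^2\leq P\|\bD\bh\|_2^2$ for all $\bh$. Now \eqref{eqn:goal} for $\widetilde\bD$, together with \eqref{eqn:cone} for $\bD$, gives \eqref{eqn:error}.

\subsection{Very small angular grids}
It remains to prove \eqref{eqn:goal} when $\ell_\theta<4/3$. This regime lies outside the derivation in \cite{rai2025}, which takes $G_\theta\gg1$. Here second moments suffice. Markov's inequality with $\E U^2=\E(UV)^2=1$ gives
\[
\Pb(\mu_C>\vartheta)\leq\frac{G_\theta-1}{(c\ell_\theta)^r}\leq\epsilon_2\,\frac{g-1}{(c\ell_\theta)^r}.
\]
The main argument therefore applies whenever $g-1\leq(c\ell_\theta)^r$.

\textbf{1) Transceiver case:} We need $e^x-1\leq cx$ for $0\leq x\leq4/3$. This follows from convexity and $e^{4/3}-1<2.8<4c/3$.

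\textbf{2) Independent case, $g\geq3$:} As a function of $x=\log g$, the quantity $2\ell_\theta$ is increasing and concave. It exceeds $1.313$ at $g=3$ and $2.78$ at $g=9$. In particular, $\ell_\theta<4/3$ forces $g<9$. The function $\sqrt{e^x-1}$ is convex for $x\geq\log2$. So $\sqrt{g-1}\leq c\ell_\theta$ on $3\leq g\leq9$ follows from the endpoint inequalities $\sqrt2<1.313\,c/2$ and $\sqrt8<2.78\,c/2$.

\textbf{3) Independent case, $g<3$:} Here $G_\theta=2$ and $\epsilon_2>2/3$, and we prove \eqref{eqn:goal} directly. Since $\E\mu_C^2=1/(N_TN_R)\leq1/2$, we have $\Pb(\mu_C>8/9)\leq81/128<\epsilon_2$. If $\mu_C\leq8/9$, the two-column matrix $\bC/\sqrt{N_TN_R}$ has least singular value $\sqrt{1-\mu_C}\geq1/3$. From $\bD=(\bI_P\otimes\bC)(\bB\otimes\bI_2)$, we obtain
\[
\|(\bB\otimes\bI_2)\bh\|_2\leq3\|\bD\bh\|_2/\sqrt{N_TN_R}.
\]
The matrix $(\bB\otimes\bI_2)/\sqrt P$ has unit-norm columns and coherence $\mu_B$. When also $\mu_B\leq\vartheta$, Lemma~\ref{lem:gram} applied to it gives \eqref{eqn:goal}.

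\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
We use the coupling proof \cite{luh2014,benhamou2016} of Hoeffding's comparison \cite{hoeffding1963}. Condition on the set $\{\zeta_1,\ldots,\zeta_P\}$. By symmetry, each of the draws $\widetilde\zeta_1,\ldots,\widetilde\zeta_P$ is uniform on this set. Hence, $\Gamma_\zeta(u)$ is the conditional expectation of $\Gamma_{\widetilde\zeta}(u)$, and Jensen's inequality gives $\E|\Gamma_\zeta(u)|^{2k}\leq\E|\Gamma_{\widetilde\zeta}(u)|^{2k}$. Thus, \eqref{eqn:tailB} also holds without replacement. The proof of \eqref{eqn:goal} used the law of the chirps only through \eqref{eqn:tailB}, so \eqref{eqn:goal} holds for $\bD$ itself.

\end{document}
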